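# CAN DISTILLATION CONTAMINATION BE DETECTED WITHOUT THE TEACHER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student distilled on benchmark prompts can be caught by comparing it with its teacher, but auditors seldom have the teacher. We prove that no general detection method can dispense with it. Given any finite model class and any $2^B$ white-box audits, we construct a randomized distillation rule with the following property. For every teacher in the class, the student reproduces the teacher exactly on all $\Theta(n)$ training prompts, yet with high probability no audit has membership advantage above $O(\sqrt{B/n})$. The audits may be computationally unbounded and may know the rest of the training set. If an audit also receives a $K$-valued hint about the candidate, such as an answer key, its ROC curve lies, up to the same error, below an explicit curve that equals $\sqrt{(K-1)\,\mathrm{FPR}}$ at low false-positive rates. Both the curve and the order of the error are optimal. For short outputs, a small student trained by gradient flow attains the same curve against an arbitrary teacher. Finally, an audit with a short key can defeat all efficient distillers if and only if one-way functions exist.

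## 1 INTRODUCTION

A benchmark score says little about a language model that was trained on the benchmark. Policy distillation makes such exposure hard to establish, because the student learns the teacher's predictions on the prompts, and the auditor has never seen those predictions.

Anonymous (2026) showed that eight standard detectors fall to near chance under distillation, and that teacher–student KL scores recover part of the signal. Their negative theorem covers one Lipschitz score at one threshold, under a path-length condition. They leave open whether distillation can evade all detectors, and they name the need for the teacher as a main obstacle for future work. A better score, access to the weights, or a carefully designed benchmark might conceivably remove that obstacle.

We show that none of these does so in general. Picture an examinee who memorizes a tutor's answers to leaked questions and, on every other question, improvises what such a tutor might plausibly say. *If the improvisation is calibrated, only someone who knows the tutor can tell recall from invention.*

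Our main result determines how much must be known. Suppose the auditor has $B$ bits of arbitrary advice about the teacher, a $K$-valued hint about the candidate prompt, the student's weights, and all other training data. We construct a distiller that fits the teacher exactly on its corpus and guarantees, for every teacher and with high probability,

$$\mathrm{TPR}\le R_K(\alpha)+O\big(\sqrt{B/n}\big)\qquad\text{whenever }\mathrm{FPR}\le\alpha. \tag{1}$$

Here $R_1(\alpha)=\alpha$ is chance, and for $K\ge2$ and small $\alpha$ we have $R_K(\alpha)=\sqrt{(K-1)\alpha}$. We give matching audits for both terms. Constant advantage therefore requires an amount of information about the teacher that is linear in the corpus size. Even a four-choice answer key identifies only about 17% of members at 1% FPR.

The distiller behind (1) is explicit but inefficient, and its model class contains the teacher. We remove both restrictions for short outputs, and we show that cryptography obstructs efficient evasion in general. These results describe what distillation *can* hide. A teacher-free score may still succeed against a particular training pipeline.

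## 2 RELATED WORK

**Membership inference and distillation audits.** Classical attacks evaluate a model on a known training target (Yeom et al., 2018). Recent audits of distillation prompts use the teacher instead, either directly (Anonymous, 2026; Yang et al., 2026; Guo et al., 2026) or to train reference students (Lu et al., 2026). The closest analysis is by Guo et al. (2026). To first order in the step size, and for a trainer who ignores the audit, they show that a prompt-only statistic detects membership only through its alignment with the teacher's gradient. Shihab et al. (2026) derive detection limits once the member and non-member output laws are given. Our bounds are non-asymptotic and apply to arbitrary tests of a student that has fitted its corpus completely.

**Posterior sampling and camouflage.** Gibbs distributions are a standard model of training in membership inference (Sablayrolles et al., 2019), and under regularity conditions they are differentially private (Dimitrakakis et al., 2017). Our students memorize their corpus and need not be private at all. The principle that memorized random values hide among random decoys underlies oblivious key-value stores (Garimella et al., 2021) and the camouflage construction of Che et al. (2026). Both assume uniformly random secrets, whereas we treat every fixed teacher and allow side information.

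**Strategic forecasting.** An ignorant forecaster can pass any finite-horizon test that accepts the truth (Sandroni, 2003), although doing so may be computationally hard (Fortnow & Vohra, 2009). We reduce distillation audits to forecast tests, and our passage from most teachers to all teachers follows this minimax idea, implemented with multiplicative weights (Freund & Schapire, 1999). We also use the mixture bound of Solomonoff (1978). The boosting step in Section 5.1 comes from outcome indistinguishability (Dwork et al., 2021). Our contributions are the reduction, the sharp trade-off (1), and their computational consequences.

## 3 PRELIMINARIES

**Models and feedback.** Let $\mathcal X$ be a finite set of prompts and $\mathcal H$ a class of models. Querying $h\in\mathcal H$ at $x$ returns feedback $y\sim W_h(\cdot\mid x)$ in a space $\mathcal Y$. The main case is *soft feedback*, where $y=h(x)$ is the table of next-token distributions at all response prefixes up to a fixed length. We take these distributions to be strictly positive. The framework also allows $y$ to be a sampled response, with or without its logits. All spaces are standard Borel and all maps are measurable.

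**Gibbs distillation.** A *distiller* is a randomized map from a transcript $C=((x_i,y_i))_i$ of teacher feedback to a student $S$. Under soft feedback it is *exact* if $S(x_i)=y_i$ for all $i$.

A *regularizer* is a probability measure $\pi$ on $\mathcal H$. The *Gibbs distiller* draws $S$ from the posterior $\pi(\cdot\mid C)$. For finite $\mathcal H$ and soft feedback, this is the limit as $\beta\to\infty$ of the law proportional to

$$\pi(h)\exp\Big(-\beta\sum_i\mathcal L(h,x_i)\Big),$$

where $\mathcal L$ is the expected online or offline distillation loss, in KL or Jensen–Shannon divergence. Each of these losses vanishes precisely when $h(x_i)=y_i$, so they have the same limit, and it is exact.

**Audits.** An audit $\psi$ specifies a prompt distribution $P$, a size $n$, a number of hints $K\ge1$, a level $\alpha\in(0,1)$, and a test. Against a teacher $T$ it plays the following game.

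1. Draw $m$ uniformly from $\{n,\dots,2n-1\}$. Draw $m+1$ independent prompts from $P$ and obtain teacher feedback on each. Let $C$ be the first $m$ pairs and $(x,y)$ the last pair.
2. In the member world, distill $S$ from $C$ and $(x,y)$. In the non-member world, distill it from $C$ alone.
3. Compute a hint $a=A(C,x,y)\in[K]$. The rule $A$ is arbitrary and may be chosen with full knowledge of $T$ and $\pi$.
4. Declare membership with probability $\psi(\pi,S,C,x,a)$.

TPR and FPR are the probabilities of that declaration in the two worlds. A distiller can create the variation in $m$ by padding its corpus with background prompts. The test sees $\pi$, so it may train shadow students with the actual distillation rule. The case $K=1$ is *hint-free*, and a multiple-choice answer key gives $K=4$. In ordinary supervised fine-tuning the auditor holds the entire target, which corresponds to $K=|\mathcal Y|$.

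**The limiting ROC curve.** Put $\alpha_K=\frac{\sqrt K-1}{K(\sqrt K+1)}$ and define

$$R_K(t)=\begin{cases}\sqrt{(K-1)t},&0\le t\le\alpha_K,\\[2pt] 1-\frac{K+\sqrt K}{2}\left(\frac1K-t\right),&\alpha_K\le t\le 1/K,\\[2pt] 1,&1/K\le t\le1.\end{cases} \tag{2}$$

For $K\ge2$, the middle piece is the tangent to $\sqrt{(K-1)t}$ at $\alpha_K$, and $R_1(t)=t$. Thus $R_K$ is concave and nondecreasing. For each audit fix a supporting line at its level, that is, numbers $\lambda,c\ge0$ with

$$R_K(t)\le c+\lambda t\quad(0\le t\le1),\qquad R_K(\alpha)=c+\lambda\alpha. \tag{3}$$

The audit's *excess* against the Gibbs distiller is

$$e_\psi(\pi,T)=\sup_A\,(\mathrm{TPR}-\lambda\,\mathrm{FPR})-c. \tag{4}$$

If the excess is at most $\varepsilon$, then $\mathrm{FPR}\le\alpha$ implies $\mathrm{TPR}\le R_K(\alpha)+\varepsilon$ for every hint rule. For a hint-free audit, the excess is the usual advantage $\mathrm{TPR}-\mathrm{FPR}$.

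## 4 WHY DISTILLATION CAN EVADE ARBITRARY TEACHER-FREE AUDITS

Section 4.1 shows that every regularizer defeats a given audit on almost all teachers. Section 4.2 removes the exceptional teachers, and Section 4.3 shows that the resulting bound is sharp.

### 4.1 Two Worlds, One Label

A Gibbs student that was not trained on $x$ can be generated in two stages. First invent feedback for $x$ from the posterior predictive distribution, and then train on the invention as if it were real. The two worlds therefore differ only in whether one label came from the teacher or from a forecast of the teacher. Everything else visible in the weights is common post-processing.

If the forecast is correct, the real and invented labels have the same law. The auditor can then exploit only the dependence between the real label and the hint, and the best use of that dependence gives $R_K$. Any further success requires forecasting the teacher better than the student does, which is exponentially rare.

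**Theorem 1 (Evasion is typical).** *For every model class, feedback kernel, regularizer $\pi$, audit $\psi$, and $\varepsilon>0$,*

$$\pi\{T:\ e_\psi(\pi,T)>\varepsilon\}\le e^{-2n\varepsilon^2}. \tag{5}$$

The proof is in Appendix A.1. The bound is independent of the architecture, vocabulary, and response length, and it requires no continuity of the test. The regularizer is not tuned to the audit. In linearized models, the theorem applies to ordinary training through the sample-then-optimize identity (Matthews et al., 2017).

**Corollary 1 (Unmodified gradient flow).** *Suppose all logits are affine in a shared parameter $\theta$, and let $\pi=\mathcal N(\bar\theta,\sigma^2I)$. Initialize at a private draw from $\pi$ and run gradient flow on the expected offline forward-KL loss. The flow converges to an exact student, and (5) holds for that student.*

### 4.2 From Almost Every Teacher to Every Teacher

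The actual teacher could be one of the exceptions in (5). To eliminate them, repeatedly double the weight of every teacher on which some audit would succeed. Theorem 1 says that the total weight barely grows, so no teacher can be doubled often. The distiller then uses a random iterate as its regularizer.

**Theorem 2 (Universal evasion).** *Let $\mathcal H$ be finite, let $\pi_0$ have full support, and let $\delta\in(0,1)$. Let $\psi_1,\psi_2,\dots$ be audits, each with its own $P_j,n_j,K_j,\alpha_j$, and let $w_j>0$ satisfy $\sum_jw_j\le1$. There is a random regularizer $\pi\ge\pi_0/2$, constructed without access to the teacher, such that for **every** $T\in\mathcal H$, with probability at least $1-\delta$ over $\pi$,*

$$e_{\psi_j}(\pi,T)\le\sqrt{\frac{\ln\big(4/(\delta w_j)\big)}{2n_j}}\qquad\text{simultaneously for all }j. \tag{6}$$

*Under soft feedback the student is exact. In the non-member world of a size-$n$ game it satisfies*

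$$\Pr[S(x)\ne T(x)]\le\frac{\ln(2/\pi_0(T))}{n}. \tag{7}$$

The proof is in Appendix A.3. Equation (7) is the usual Occam guarantee for $\pi_0$, weakened by one bit.

Because (6) is simultaneous, the audit may be selected by someone who knows both $T$ and $\pi$. Taking $2^B$ audits of equal weight thus models $B$ bits of advice and gives (1). With $n=10^5$ and $\delta=0.01$, a family of $2^{64}$ hint-free audits has advantage below 1.6 percentage points. Weighting by prefix-free code length covers all audits that can be written as programs. Fixed reference models, such as a base checkpoint or a proxy teacher, may be built into the listed audits, since the construction then takes them into account.

The theorem does not rely on the student being stable. Suppose $\mathcal H$ consists of all tables over a large prompt set and a large label set. For a typical teacher, the student agrees with the teacher on every member and on almost no non-member. Comparison with the teacher is then nearly perfect, while (6) still holds.

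Small per-prompt signals might still add up over an entire benchmark, so we treat that case separately. A *corpus audit* draws a clean corpus $D_0$, a contaminated corpus $D_1$, and a private state from any joint law that does not depend on the teacher. It sees these objects, $\pi$, and the student. It has *level $\alpha$* if, for every regularizer and teacher, it accuses the Gibbs student of $D_0$ with probability at most $\alpha$. Its *power* is the corresponding probability for $D_1$. This definition includes randomization tests against withheld prompts, secret canaries, and keyed prompt watermarks.

**Corollary 2 (Benchmark-level evasion).** *For finite $\mathcal H$ and any $N$ corpus audits of level $\alpha$, there is a random regularizer such that, for every teacher, the largest of their powers has expectation at most $4N\alpha$.*

### 4.3 Audits That Match the Bound

The next theorem uses soft feedback and applies to all exact distillers. Error rates are averaged over the distiller's randomness, including any choice of regularizer.

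**Theorem 3 (Both terms are optimal).**

*(a) For every $n$ and $N=2^B\le e^{4n}$, there are a finite model class and $N$ hint-free audits of size $n$ with the following property. For every exact distiller, some teacher and some audit give*

$$\mathrm{TPR}-\mathrm{FPR}\ge\frac14\sqrt{\frac{\ln N}{n}}-N^{-1/4}.$$

*(b) For every $n$, $K\ge2$, $\alpha\in(0,1/K]$, and $\delta>0$, there are a finite model class, a hint-free audit $\psi_0$, and a $K$-hint audit $\psi_1$, both of size $n$, with the following property. If an exact distiller keeps the advantage of $\psi_0$ at most $\varepsilon\in[0,1]$ on all teachers, then for some teacher and hint rule, $\psi_1$ has*

$$\mathrm{FPR}\le\alpha+\varepsilon+\delta,\qquad\mathrm{TPR}\ge R_K(\alpha)-\delta.$$

*All these audits query the student once, at the candidate.*

The proof is in Appendix A.4. Combine part (a) with Theorem 2 at $\delta=1/n$. For $4\log_2n\le B\le n$, the best advantage that $B$ bits of advice can guarantee against all exact distillers, maximized over model classes, is $\Theta(\sqrt{B/n})$. Part (b) shows that a distiller that evades hint-free audits cannot lower $R_K$ at any point.

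## 5 EFFICIENT EVASION AND ITS LIMITS

In practice the student is smaller than the teacher and is trained by gradients. We now obtain the same ROC curve in that setting when outputs are short, and then identify the obstacle for general outputs.

### 5.1 A Small Student Trained by Gradient Flow

**Architecture and training.** Let the teacher be any map $T:\mathcal X\to\mathcal Y$, where $\mathcal Y\subset\mathbb R^k$ is a finite set of at least two logit vectors and a further logit is fixed at zero. An example is finite-precision soft labels over a few answer options.

A *head* $g$ assigns each prompt a strictly positive distribution $g(\cdot\mid x)$ on $\mathcal Y$. Fix an arbitrarily small $\sigma>0$. Let $G_x$ be the triangular transport (Rosenblatt, 1952) from $\mathcal N(0,I_k)$ to $\sum_y g(y\mid x)\mathcal N(y,\sigma^2I_k)$. Given a public hash $\phi:\mathcal X\to[p]$, the student has logits

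$$G_x(u_{\phi(x)}),\qquad U=(u_1,\dots,u_p)\in(\mathbb R^k)^p. \tag{8}$$

Initialize $U$ with independent standard Gaussians. Run gradient flow on the forward-KL loss with target logits $T(x_i)+\sigma\xi_i$, where the $\xi_i$ are also independent standard Gaussians. If several prompts share a slot, keep one of them.

**Access.** The corpus now consists of $n$ independent prompts from $P$, and the candidate is either a random one of them or a fresh draw. The audit sees $\phi$, the description of $g$, the trained weights $U$, the candidate $x$, and a hint $A(x)$. It does not see the initialization, the $\xi_i$, or the other prompts. Define its excess as in (4), and let $\kappa=\Pr[\phi(x)=\phi(x')]$ for independent $x,x'\sim P$.

**Theorem 4 (Evasion by gradient flow).** *Fix $N$ tests with at most $K$ hints each, and fix $\varepsilon,\delta\in(0,1)$. There is an algorithm that builds a head from*

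$$O\Big(\varepsilon^{-4}\ln|\mathcal Y|\,\ln\frac{N|\mathcal Y|}{\varepsilon\delta}\Big)$$

*additional labeled prompts, with the following guarantee for every teacher and every $P$. With probability at least $1-\delta$ over the head, each test, with its slope $\lambda$ from (3), has excess at most*

$$\varepsilon+(1+\lambda)\,n\sqrt{8|\mathcal Y|\kappa/\varepsilon}. \tag{9}$$

*Except with probability $n^2\kappa/2$, the flow converges to zero loss on all $n$ prompts. If each test evaluates the head on at most $q$ prompts other than the candidate, then evaluating the head takes at most $JK|\mathcal Y|(1+qK|\mathcal Y|)^J$ test runs, where $J=\lfloor8\varepsilon^{-2}\ln|\mathcal Y|\rfloor$.*

The proof is in Appendix A.5. A universal hash has $\mathbb E\kappa\le\sum_xP(x)^2+1/p$. When the first term is negligible, $p=O((1+\lambda)^2n^2|\mathcal Y|/\varepsilon^3)$ slots make (9) of order $\varepsilon$, however large the teacher is. The cost is polynomial in all parameters when $q=0$, and polynomial in $q$ for fixed $\varepsilon$ and $|\mathcal Y|$.

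### 5.2 Short Keys and One-Way Functions

Some restriction on the outputs is necessary. Suppose the teacher inverts a one-way permutation $f$ on uniform prompts. The test $f(S(x))=x$ accepts every member of an exact student. It almost never accepts a non-member of an efficiently trained student, because transcripts can be simulated as pairs $(f(y),y)$.

For efficiently generated teachers, we can characterize exactly when computation helps the auditor. A *short-key scheme* has two probabilistic polynomial-time parts. A generator, given $1^d$, outputs a teacher circuit on $\{0,1\}^d$ and a key of $B(d)$ bits. A hint-free audit receives the key and plays the game of Section 3 with uniform prompts, feedback $T(x)$, and a polynomial size $n(d)$ satisfying $B(d)=o(n(d))$. The scheme is *robust* if, for every probabilistic polynomial-time exact distiller that outputs a circuit, its advantage averaged over the generator is at least $1/2$ for all large $d$.

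**Theorem 5 (The computational exception).** *Robust short-key schemes exist if and only if one-way functions exist.*

The proof is in Appendix A.6. In this setting, any method that provably beats the advice bound against all efficient distillers would also establish the existence of one-way functions.

## 6 CONCLUSION

The difficulty of detecting distillation contamination goes beyond the weaknesses of existing scores. A student can reproduce its teacher on every training prompt and still defeat arbitrary white-box audits that lack information about the teacher. Advice of $B$ bits buys advantage of order $\sqrt{B/n}$, and a $K$-valued hint buys the curve $R_K$.

Our strongest guarantee uses an inefficient distiller. The efficient one needs short outputs, rarely repeated prompts, and a private initialization. We have not shown that standard optimizers on transformers attain either guarantee. For audit design, the results mean that a guarantee against all distillers must rest on substantial teacher information or on a computational assumption.

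## ETHICS STATEMENT

The constructions explain how a trainer could evade an audit. We present them so that a negative teacher-free audit is not mistaken for a certificate that a benchmark was excluded from training.

## REPRODUCIBILITY STATEMENT

This paper contains no experiments. Sections 3–5 state all assumptions, and Appendix A contains the proofs.

## A COMPLETE PROOFS

The proofs follow the order of the main text. The two lemmas in Appendix A.1 are reused later.

### A.1 Evasion for almost every teacher

**Step 1: bound the value of a hint.**

**Lemma 1.** *Let $g$ be a distribution on $\mathcal Y$, let $f:\mathcal Y\times[K]\to[0,1]$, and let $\lambda,c$ satisfy (3). Define*

$$\ell(y)=\max_{a\in[K]}\Big[f(y,a)-\lambda\int f(z,a)\,g(dz)\Big]. \tag{10}$$

*Then $\sup\ell-\inf\ell\le1$ and $\int\ell\,dg\le c$.*

*Proof.* The first claim follows from $\ell(y)-\ell(y')\le\max_a[f(y,a)-f(y',a)]\le1$.

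For the second, partition $\mathcal Y$ into sets $\mathcal Y_a$ according to the first maximizer in (10). Put $p_a=g(\mathcal Y_a)$ and $s_a=\int_{\mathcal Y_a}f(y,a)\,g(dy)\in[0,p_a]$. Since $\int f(z,a)\,g(dz)\ge s_a$,

$$\int\ell\,dg\le\sum_as_a(1-\lambda p_a)\le\sum_{a\in I}p_a-\lambda t,$$

where $I=\{a:\lambda p_a<1\}$ and $t=\sum_{a\in I}p_a^2$.

If $I=[K]$, then $t\ge1/K$, so $\sum_{a\in I}p_a=1=R_K(t)$. Otherwise, Cauchy–Schwarz gives

$$\sum_{a\in I}p_a\le\min\{1,\sqrt{(K-1)t}\}\le R_K(t).$$

In both cases $\int\ell\,dg\le R_K(t)-\lambda t\le c$. ∎

**Step 2: reduce the audit to one label.** For a law $\nu$ of teachers, let $g_\nu(\cdot\mid C,x)$ be the conditional law of the feedback at $x$ given $C$ when $T\sim\nu$. The tower property gives

$$\pi(\cdot\mid C)=\int\pi\big(\cdot\mid C,(x,z)\big)\,g_\pi(dz\mid C,x). \tag{11}$$

This holds for almost every $(C,x)$ under $T\sim\pi$, and hence under any transcript law that is absolutely continuous with respect to that one. Define

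$$f_{C,x}(z,a)=\mathbb E_{S\sim\pi(\cdot\mid C,(x,z))}\,\psi(\pi,S,C,x,a).$$

Given $(C,x,y,a)$, the audit accepts with probability $f_{C,x}(y,a)$ in the member world. By (11), it accepts with probability $\int f_{C,x}(z,a)\,g_\pi(dz\mid C,x)$ in the non-member world.

Let $\ell_{C,x}$ be the function (10) built from $f_{C,x}$ and $g_\pi(\cdot\mid C,x)$. It does not depend on $T$. Optimizing the hint pointwise yields

$$e_\psi(\pi,T)=\mathbb E[\ell_{C,x}(y)\mid T]-c. \tag{12}$$

**Step 3: charge the excess to forecasting error.**

**Lemma 2.** *If $\nu$ is a probability measure with $\nu\le\pi/w$, then*

$$\mathbb E_{T\sim\nu}\,e_\psi(\pi,T)\le\sqrt{\frac{\ln(1/w)}{2n}}.$$

*Proof.* Consider a transcript of length $2n$. Its law under $T\sim\nu$ is at most $1/w$ times its law under $T\sim\pi$, so the KL divergence of the first from the second is at most $\ln(1/w)$.

Apply the chain rule. The prompts contribute zero, and each of the $2n$ feedback terms is nonnegative. Keeping the last $n$ terms and averaging over the uniform choice of $m$ gives

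$$\mathbb E_\nu\,\mathrm{KL}\big(g_\nu(\cdot\mid C,x)\,\|\,g_\pi(\cdot\mid C,x)\big)\le\frac{\ln(1/w)}n. \tag{13}$$

Under $T\sim\nu$, the conditional law of $y$ given $(C,x)$ is $g_\nu(\cdot\mid C,x)$. The two parts of Lemma 1 imply

$$\int\ell_{C,x}\,dg_\nu\le\int\ell_{C,x}\,dg_\pi+\mathrm{TV}(g_\nu,g_\pi)\le c+\mathrm{TV}(g_\nu,g_\pi).$$

Take expectations, use (12), and apply Pinsker's and Jensen's inequalities to (13). ∎

**Step 4: condition on the exceptional teachers.** Let $E=\{T:e_\psi(\pi,T)>\varepsilon\}$ and suppose $w=\pi(E)>0$. The law $\nu=\pi(\cdot\mid E)$ satisfies $\nu\le\pi/w$. Lemma 2 gives $\varepsilon\le\sqrt{\ln(1/w)/(2n)}$, which is (5). This proves Theorem 1. ∎

### A.2 Gradient flow with affine logits

At each prefix, subtract the last logit from the others. Stack the resulting logits over all prefixes of all training prompts as $b+\Phi\theta$. This vector determines the soft feedback and is determined by it.

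The offline loss is a sum of forward-KL terms whose weights are positive and independent of $\theta$. As a function of the stacked logits it is smooth, strictly convex, and coercive, with its minimum at the teacher's value $b+\Phi\theta_T$.

Let $\Pi$ be the orthogonal projection onto the row space of $\Phi$. The flow stays in $\theta_0+\operatorname{range}\Pi$, where the loss is strictly convex and coercive. It therefore converges to the unique minimizer in that space,

$$\theta_\infty=\Pi\theta_T+(I-\Pi)\theta_0.$$

Orthogonal components of an isotropic Gaussian are independent. Hence $\theta_\infty$ has the law of $\pi$ conditioned on $\Phi\theta=\Phi\theta_T$, which is the Gibbs distiller. Corollary 1 now follows from Theorem 1. ∎

### A.3 Evasion for every teacher

**Step 1: reweight the teachers that are caught.**

**Lemma 3.** *Let $\eta>0$, and suppose $b(\pi,T)\in[0,1]$ satisfies $\mathbb E_{T\sim\pi}b(\pi,T)\le\eta$ for every full-support $\pi$ on the finite set $\mathcal H$. Then there are regularizers $\pi_1,\dots,\pi_M\ge\pi_0/2$ such that $M^{-1}\sum_tb(\pi_t,T)\le4\eta$ for every $T$.*

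*Proof.* Write $|v|=\sum_hv(h)$. Start with $v_1=\pi_0$ and set

$$\pi_t=\frac12\Big(\pi_0+\frac{v_t}{|v_t|}\Big),\qquad v_{t+1}(h)=v_t(h)\big(1+b(\pi_t,h)\big).$$

Since $v_t/|v_t|\le2\pi_t$, we have $|v_{t+1}|\le(1+2\eta)|v_t|$. Also $1+b\ge2^b$ on $[0,1]$. Therefore

$$\pi_0(T)\,2^{\sum_tb(\pi_t,T)}\le v_{M+1}(T)\le e^{2\eta M}.$$

Choose a positive integer $M\ge\eta^{-1}\log_2(1/\min_h\pi_0(h))$. Taking logarithms bounds the average by $2\eta/\ln2+\eta\le4\eta$. ∎

**Step 2: handle all audits together.** Let $b(\pi,T)$ indicate that (6) fails for some $j$. Theorem 1 and a union bound give

$$\mathbb E_{T\sim\pi}b(\pi,T)\le\sum_j\delta w_j/4\le\delta/4.$$

Apply Lemma 3 with $\eta=\delta/4$, and choose $\pi$ uniformly from the resulting list. This proves (6).

**Step 3: bound the error on fresh prompts.** Every listed $\pi$ gives $T$ mass at least $w=\pi_0(T)/2$. Apply (13) with $\nu$ the point mass at $T$. Under soft feedback,

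$$\Pr[S(x)\ne T(x)]=\mathbb E\big[1-g_\pi(T(x)\mid C,x)\big]\le\mathbb E\big[-\ln g_\pi(T(x)\mid C,x)\big]\le\frac{\ln(2/\pi_0(T))}n.$$

This completes the proof of Theorem 2. ∎

**Step 4: treat corpus audits.** If $T\sim\pi$, then for each fixed corpus the posterior sample has marginal law $\pi$. The audit's view thus has the same distribution whether the student is trained on $D_0$ or on $D_1$. Its power averaged over $T\sim\pi$ is consequently at most $\alpha$. Apply Lemma 3 with $b$ the largest of the $N$ powers and $\eta=N\alpha$. This proves Corollary 2. ∎

### A.4 Optimality

In each part, the model class consists of all functions from the prompt set to a finite set of distinct soft labels. The integer $Q$ is taken sufficiently large.

**Step 1: hide a weak parity in the teacher.** For part (a), let $P$ be uniform on $\{0,1\}^B\times[Q]$ and identify two labels with $\pm1$. For $s\in\{0,1\}^B$, let $\chi_s(x)$ be the corresponding parity character of the first component of $x$. Audit $s$ accepts when $S(x)=\chi_s(x)$.

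Put $\rho=\sqrt{\ln N/(4n)}\le1$. Draw $s$ uniformly and set $T(x)=\chi_s(x)\zeta_x$, where the signs $\zeta_x$ are independent with mean $\rho$. Write $\widehat S(s)=\mathbb E_xS(x)\chi_s(x)$. Averaging over $(s,T)$ and using exactness,

$$\mathbb E\,\mathrm{TPR}=\frac{1+\rho}2,\qquad\mathbb E\,\mathrm{FPR}=\frac{1+\mathbb E\widehat S(s)}2, \tag{14}$$

where the second student is trained on $C$.

**Step 2: show that the student cannot learn the parity.** Redraw the signs independently whenever a training prompt repeats, and extend the distiller arbitrarily to inconsistent transcripts. Repeats have probability at most $2n^2/Q$, so this changes $\mathbb E\widehat S(s)$ by at most $4n^2/Q\le N^{-1/4}$.

Let $\mathbb E_0$ denote expectation when the training labels are uniform and independent of $s$. Relative to this law, the modified experiment has density

$$L_s=\prod_{i\le m}\big(1+\rho y_i\chi_s(x_i)\big),\qquad\mathbb E_0L_s^2\le(1+\rho^2)^{2n}\le N^{1/2}.$$

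Under $\mathbb E_0$ the student is independent of $s$, so Bessel's inequality gives $\mathbb E_0\widehat S(s)^2\le1/N$. By Cauchy–Schwarz, $\mathbb E_0[L_s\widehat S(s)]\le N^{-1/4}$.

In the original experiment we therefore have $\mathbb E\widehat S(s)\le2N^{-1/4}$. By (14), the average advantage is at least $\rho/2-N^{-1/4}$. Some pair $(s,T)$ attains at least the average, proving (a).

**Step 3: realize each point of $R_K$.** For part (b), Equation (2) provides $s,\theta\in[0,1]$ with

$$(\alpha,R_K(\alpha))=(1-\theta)\Big(\frac{s^2}{K-1},s\Big)+\theta\Big(\frac1K,1\Big).$$

Take two blocks of $Q$ prompts with total masses $1-\theta$ and $\theta$, uniform within each block. Draw teacher labels in $[K]$ independently. In block 1, label $K$ has probability $1-s$ and every other label has probability $s/(K-1)$. In block 2, labels are uniform.

The audit $\psi_0$ accepts when $x$ is in block 1 and $S(x)=K$. The audit $\psi_1$ uses the hint $a=T(x)$. It accepts when $S(x)=a$, unless $x$ is in block 1 and $a=K$.

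**Step 4: compute the error rates.** The average TPR of $\psi_0$ is $(1-\theta)(1-s)$. Its advantage is at most $\varepsilon$, so in the non-member world, averaged over teachers,

$$\Pr[x\in\text{block 1},\ S(x)\ne K]\le(1-\theta)s+\varepsilon.$$

The candidate occurs in $C$ with probability at most $2n/Q$. When it does not, $T(x)$ is conditionally independent of $S$ given $x$. Hence $\psi_1$ satisfies

$$\mathbb E\,\mathrm{FPR}\le\frac{2n}Q+\frac\theta K+\frac s{K-1}\big((1-\theta)s+\varepsilon\big)\le\alpha+\varepsilon+\frac{2n}Q.$$

For a given teacher, its TPR equals $\sum_xP(x)\mathbf 1\{x\in\text{block 2 or }T(x)\ne K\}$. This has mean $R_K(\alpha)$ and variance at most $1/(4Q)$. By Chebyshev's inequality, it is at least $R_K(\alpha)-\delta$ on a set of teachers of probability at least $1-1/(4Q\delta^2)$. Some teacher in that set has

$$\mathrm{FPR}\le\frac{\alpha+\varepsilon+2n/Q}{1-1/(4Q\delta^2)}.$$

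For large $Q$ this is at most $\alpha+\varepsilon+\delta$, uniformly in $\varepsilon\le1$. This proves Theorem 3. ∎

### A.5 Evasion by gradient flow

Throughout this subsection, heads satisfy $g(y\mid x)\ge1/\Lambda$, where $\Lambda=8|\mathcal Y|/\varepsilon$.

**Step 1: identify the limit of the flow.** The $i$th coordinate of $G_x^{-1}(t)$ is the standard normal quantile of the mixture's conditional distribution function of $t_i$ given $t_{<i}$. These conditional densities are smooth and positive, so $G_x$ is a smooth diffeomorphism of $\mathbb R^k$.

The loss separates over slots. As a function of the logits, forward KL to a target $t$ is coercive and has $t$ as its only critical point. Its composition with $G_x$ therefore has compact sublevel sets and the single critical point $G_x^{-1}(t)$. Gradient flow stays in a sublevel set and all its limit points are critical, so it converges to that point.

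Training thus overwrites slot $\phi(x_i)$ with $G_{x_i}^{-1}(T(x_i)+\sigma\xi_i)$ and leaves unused slots unchanged. All prompts are fitted unless two share a slot, which has probability at most $\binom n2\kappa$.

**Step 2: remove the other prompts from the audit's view.** Let $\gamma$ be the standard Gaussian law of $U$. Let $\mathcal O$ be the Markov kernel that draws $x\sim P$ and performs one overwrite. Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. Relative to $\mathcal N(0,I)$, the new slot value has density

$$L_x(u)=\frac{\varphi_\sigma(G_x(u)-T(x))}{\sum_yg(y\mid x)\,\varphi_\sigma(G_x(u)-y)}\le\Lambda.$$

Hence $\gamma\mathcal O$ has density $\mathbb E_xL_x(u_{\phi(x)})$ relative to $\gamma$. This density has mean one. Its variance is at most $\kappa\Lambda$, because terms in different slots are independent and terms in the same slot have covariance at most $\Lambda$.

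It follows that $\mathrm{TV}(\gamma\mathcal O,\gamma)\le\frac12\sqrt{\kappa\Lambda}$. Markov kernels contract total variation, so the triangle inequality gives

$$\mathrm{TV}(\gamma\mathcal O^i,\gamma)\le\tfrac i2\sqrt{\kappa\Lambda}. \tag{15}$$

Let $U^{x,y}$ be a draw from $\gamma$ whose slot $\phi(x)$ is overwritten by $G_x^{-1}(y+\sigma\xi)$. Without collisions the overwrites commute, so the candidate can be processed last. By (15), the member view $(U,x)$ is within total variation

$$\tau=\min\Big\{1,\ \tfrac n2\sqrt{\kappa\Lambda}+\tbinom n2\kappa\Big\}\le n\sqrt{\kappa\Lambda}$$

of $(U^{x,T(x)},x)$. The non-member view is within $\tau$ of $\gamma\otimes P$. By the definition of $G_x$, this last law is exactly that of $(U^{x,z},x)$ with $z\sim g(\cdot\mid x)$.

**Step 3: express the excess through one-label tests.** A *seed* $\omega$ consists of the Gaussian table, the vector $\xi$, and the test's coins. Let $f_{j,\omega,x}(y,a)$ be the decision of test $j$ on $(\phi,g,U^{x,y},x,a)$ with this seed. Let $\ell_{j,\omega}(x,\cdot)$ be the function (10) built from it and $g(\cdot\mid x)$. Define

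$$\Delta_{j,\omega}=\mathbb E_x\Big[\ell_{j,\omega}(x,T(x))-\sum_yg(y\mid x)\,\ell_{j,\omega}(x,y)\Big].$$

By Lemma 1, the bracket lies in $[-1,1]$ and the subtracted sum is at most $c$. Step 2 now shows that test $j$ has excess at most

$$\mathbb E_\omega\Delta_{j,\omega}+(1+\lambda)\tau. \tag{16}$$

**Step 4: build the head.** Start with $\tilde g$ uniform, and always use $g=(1-\varepsilon/8)\tilde g+(\varepsilon/8)\mathrm{Unif}(\mathcal Y)$. In each round, draw $r$ fresh seeds per test and $r$ fresh labeled prompts. Estimate each sampled $\Delta_{j,\omega}$ for the current head by its empirical mean. If all estimates are at most $\varepsilon/2$, stop. Otherwise choose a violating pair and update

$$\tilde g(y\mid x)\leftarrow\frac{\tilde g(y\mid x)\,e^{\varepsilon\ell_{j,\omega}(x,y)}}{\sum_z\tilde g(z\mid x)\,e^{\varepsilon\ell_{j,\omega}(x,z)}}.$$

Run at most $J+1$ rounds, with no update in the last, and take $r=O(\varepsilon^{-2}\ln(N|\mathcal Y|/(\varepsilon\delta)))$. By Hoeffding's inequality and a union bound, the following hold in every round with probability at least $1-\delta$:

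- Each estimate is within $\varepsilon/8$ of the corresponding $\Delta_{j,\omega}$.
- For each $j$, the average of $\Delta_{j,\omega}$ over the sampled seeds is within $\varepsilon/8$ of $\mathbb E_\omega\Delta_{j,\omega}$.

Work on this event. At an update, $\Delta_{j,\omega}\ge3\varepsilon/8$. Averaging the same function $\ell_{j,\omega}$ under $\tilde g$ in place of $g$ changes this gap by at most $\varepsilon/8$. By Hoeffding's lemma, the potential $\mathbb E_x[-\ln\tilde g(T(x)\mid x)]$ therefore decreases by at least

$$\varepsilon\cdot\frac\varepsilon4-\frac{\varepsilon^2}8=\frac{\varepsilon^2}8.$$

The potential starts at $\ln|\mathcal Y|$ and is nonnegative, so the stopping condition is met after at most $J$ updates. At that point $\mathbb E_\omega\Delta_{j,\omega}\le3\varepsilon/4$ for every $j$. Substituting in (16) proves (9).

**Step 5: count the test runs.** The head is described by its list of pairs $(j,\omega)$. Let $t_i$ be the number of test runs needed to evaluate it after $i$ updates. Evaluating the next update requires the previous head at $x$ and at most $K|\mathcal Y|$ further runs. Each run evaluates the previous head at most $q$ more times. Thus $t_0=0$ and

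$$t_{i+1}\le t_i+K|\mathcal Y|(1+qt_i),$$

which gives $t_J\le JK|\mathcal Y|(1+qK|\mathcal Y|)^J$. This proves Theorem 4. ∎

### A.6 The computational exception

We use two published results, both for uniform adversaries.

- If one-way functions exist, there are pseudorandom functions $F_s:\{0,1\}^d\to\{0,1\}^d$ with $d$-bit keys (Goldreich et al., 1986; Håstad et al., 1999).
- Suppose one-way functions do not exist, and let $f_d$ be a polynomial-time family of functions on uniform strings $r$ of polynomial length. Then there is a probabilistic polynomial-time algorithm $I$ such that $(r,f_d(r))$ and $(I(1^d,f_d(r)),f_d(r))$ are within total variation $1/d$ for infinitely many $d$ (Impagliazzo & Luby, 1989).

**Step 1: construct a scheme from a one-way function.** Let the teacher be $F_s$, let the key be $s$, and put $n=d^2$. The audit accepts when $S(x)=F_s(x)$. Exactness gives $\mathrm{TPR}=1$. If $F_s$ were a truly random function, the FPR would be at most $(2n+1)2^{-d}$. The non-member experiment can be run in polynomial time with oracle access to the function, so pseudorandomness makes the FPR negligible. The scheme is robust.

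**Step 2: evade every scheme when one-way functions do not exist.** Fix a short-key scheme, and let $\pi$ be the law of its teacher. Let $r$ contain the generator's coins, a uniform bit selecting the world, and the coins used to draw $m$ and the prompts. The error from sampling $m$ with finitely many bits can be made exponentially small. Let $f_d(r)$ be the transcript given to the distiller.

The distiller applies $I$ to its transcript and outputs the teacher generated by the returned coins. If that circuit disagrees with the transcript, the distiller patches it with a lookup table, so it is always exact.

With a perfect conditional sampler in place of $I$, this is the Gibbs distiller for $\pi$, because the prompts and the transcript length are independent of the teacher. The distiller sees only the transcript. Hence, for infinitely many $d$, using $I$ changes the advantage by $O(1/d)$.

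Let $w_s$ be the probability of key $s$. Conditioned on that key, the teacher has a law $\nu_s\le\pi/w_s$. By Lemma 2 and Jensen's inequality, the average advantage against the Gibbs distiller is at most

$$\sum_sw_s\sqrt{\frac{\ln(1/w_s)}{2n}}\le\sqrt{\frac{B\ln2}{2n}}=o(1).$$

The efficient distiller therefore holds the advantage below $1/2$ for infinitely many $d$, so the scheme is not robust. This proves Theorem 5. ∎
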